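\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rem}[prop]{Remark}
\newtheorem{ex}[prop]{Example}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\mbf}{\mathbf{f}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\kA}{\widetilde{A}}
\DeclareMathOperator{\gd}{grad}
\DeclareMathOperator{\Pj}{Proj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{A short convergence proof for sequential subspace methods\\ on Stiefel manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the sequential subspace method (SSM) of Chen, Cheng and Holtz for
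minimizing a quadratic over a Stiefel manifold. Their main theorem states that
the Riemannian gradients tend to zero and that, under a non-degeneracy
assumption, every limit point is a ``qualified critical point'': a critical
point whose multiplier matrix obeys a spectral upper bound.

We derive both assertions from one inequality. Each new iterate minimizes a
convex Lagrangian over the whole linear search space. It can therefore be
compared with an ordinary gradient step, even though that step leaves the
manifold. The proof needs no retraction, no Riemannian Hessian and no strong
convexity, and it shows that the non-degeneracy assumption can be dropped.
\end{abstract}

\section{Introduction}

Orthogonality constraints arise in Procrustes analysis, spectral embedding and
semi-supervised learning on graphs. The feasible set in these tasks is the
Stiefel manifold
\begin{equation}
St(n,r):=\{X\in\IR^{n\times r}: X^\top X=I_r\},\qquad 1\le r\le n.
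\end{equation}
We are concerned with the problem
\begin{equation}\label{main_P}
\min_{X\in St(n,r)}\Big\{\mbf(X)=\frac12\tr(X^\top AXC)-\tr(B^\top X)\Big\},
\end{equation}
with data $A=A^\top\in\IR^{n\times n}$, $B\in\IR^{n\times r}$ and
$C=C^\top\succ0$. Write $d_1\le\dots\le d_n$ for the eigenvalues of $A$ and
$v_1,\dots,v_n$ for corresponding orthonormal eigenvectors. The columns of
$V_g:=[v_1,\dots,v_r]$ are called the ground eigenvectors.

For $C=I_r$, problem (\ref{main_P}) contains the unbalanced Procrustes problem,
which Shu \cite{Shu} has shown to be NP-hard. A semidefinite relaxation is
exact when the linear term is sufficiently dominant \cite{TKLL}. For general
data, one looks for critical points that satisfy a necessary condition for
global optimality.

Hager \cite{Hager} introduced SSM for the sphere, $r=1$. Hager and Park
\cite{HP} proved convergence to a global minimizer when every subspace contains
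the iterate, the gradient and a ground eigenvector. Holtz et al.\ \cite{HCCCM}
carried the method to Stiefel manifolds for graph-based learning. Chen, Cheng
and Holtz \cite{CCH} combined it with regularized surrogate models. Their main
result, \cite[Theorem~5]{CCH}, says that the Riemannian gradients tend to zero
and that limit points are qualified critical points if $V_g^\top BC^{-1}$ is
nonsingular.

The only earlier proof of that theorem known to us is the one in \cite{CCH}. It
first shows that a qualified point solves its subproblem globally. It then
obtains a sufficient decrease from a second-order expansion along a retraction
curve. Next, it invokes a ``safeguard estimate'' on the multipliers to get
strong convexity, and deduces $X_{k+1}-X_k\to0$. Finally, it compares the
multipliers of the surrogate and of the objective. We keep the convexity behind
the first step and the final comparison, and dispense with the steps in
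between.

\begin{itemize}
\item We prove the theorem from the single inequality (\ref{key}), using no
auxiliary result. The observation is that the trial point in the decrease
estimate need not be feasible.
\item The proof covers every $B$ and needs no gap between $d_r$ and $d_{r+1}$.
It also yields an explicit rate. Avoiding the safeguard estimate matters for
correctness too, since that estimate can fail (Example~\ref{ex:safe}).
\item For completeness, we show by one reflection argument that the iterates
assumed in the theorem exist whenever the subspaces contain $V_g$.
\end{itemize}

The separate ingredients are known. A convex Lagrangian is the classical
certificate of global optimality in trust region subproblems \cite{Sor}; see
\cite[Theorem~3]{CCH} for (\ref{main_P}). Its convexity at the optimal
multiplier is also used in the analysis of Krylov methods for those subproblems
\cite{CD}. The decrease produced by a gradient step is a textbook estimate
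\cite{Nes}. Summing the gaps between surrogate and objective is a standard
device in majorization--minimization; see \cite[Prop.~2.1]{Mairal} and, on
manifolds, \cite{LBNL}.

Section~\ref{sec:2} recalls qualified critical points and the regularization.
Section~\ref{sec:3} contains the theorem and its proof, followed by the choice
of subspaces and the rate. The appendix treats a variant of the iteration.

We write $\langle X,Y\rangle=\tr(X^\top Y)$, with Frobenius norm $\|\cdot\|$
and spectral norm $\|\cdot\|_2$. Note that
$\langle Z,PZQ\rangle=\|P^{1/2}ZQ^{1/2}\|^2$ for $P,Q\succeq0$. The subscript
$sym$ takes the symmetric part of a square matrix. For $X\in St(n,r)$, the map
$\Pj_XU=U-X(X^\top U)_{sym}$ is the orthogonal projection with kernel
$\{X\Lambda:\Lambda=\Lambda^\top\}$. The Euclidean and Riemannian gradients are
$\nabla\mbf(X)=AXC-B$ and $\gd\mbf(X)=\Pj_X\nabla\mbf(X)$.

\section{Optimality conditions}\label{sec:2}

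\subsection{Qualified critical points}

By a \emph{subspace} $\cS$ we mean the linear space of all $n\times r$ matrices
whose columns lie in a given linear subspace $\cU\subset\IR^n$. It is closed
under right multiplication by $r\times r$ matrices. We write
$\cS=\spn\{W_1,\dots,W_m\}$ when the columns of $W_1,\dots,W_m$ span $\cU$.
Consider
\begin{equation}\label{sub_P}
\min\{\mbf(X): X\in St(n,r)\cap\cS\},
\end{equation}
which is (\ref{main_P}) when $\cS=\IR^{n\times r}$. For symmetric $\Lambda$,
the Lagrangian $\cL(X)=\mbf(X)-\frac12\langle\Lambda,X^\top X-I_r\rangle$
agrees with $\mbf$ on $St(n,r)$. Being quadratic, it satisfies
\begin{equation}\label{expand}
\cL(X+Z)=\cL(X)+\langle\nabla\mbf(X)-X\Lambda,Z\rangle
+\frac12\langle Z,AZC-Z\Lambda\rangle
\qquad\text{for all }X,Z\in\IR^{n\times r}.
\end{equation}

\begin{definition}[following \cite{CCH}]\label{def:q}
A matrix $X\in St(n,r)\cap\cS$ is a critical point of (\ref{sub_P}), with
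multiplier $\Lambda=\Lambda^\top$, if
\begin{equation}\label{first}
\langle\nabla\mbf(X)-X\Lambda,Z\rangle=0\qquad\text{for all }Z\in\cS.
\end{equation}
It is \textbf{qualified} if, in addition, $\Lambda\preceq d_rC$.
\end{definition}

Condition (\ref{first}) is the Lagrange multiplier rule, so it holds at every
minimizer of (\ref{sub_P}). Taking $Z=XQ$ with $Q\in\IR^{r\times r}$ gives
$\Lambda=X^\top\nabla\mbf(X)$. For (\ref{main_P}), the condition reads
$AXC-B=X\Lambda$.

The next statement is \cite[Theorem~1]{CCH}, restricted to a subspace. It is
used only in section~\ref{sec:sel}, and not in the convergence proof.
Reflections serve a similar purpose in \cite[Prop.~3.1]{CCH}; here a
perturbation replaces the case distinction made there.

\begin{prop}\label{prop:nec}
If $V_g\in\cS$, then every global minimizer $X$ of (\ref{sub_P}) is qualified.
\end{prop}

\begin{proof}
Let $\Lambda$ be the multiplier of $X$. For $0\ne u\in\cU$, put $z=X^\top u$
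and $Z=-2uz^\top/\|u\|^2$. Then $X+Z$ is a Householder reflection of $X$ and
lies in $St(n,r)\cap\cS$. By (\ref{expand}) and (\ref{first}), the inequality
$\mbf(X+Z)\ge\mbf(X)$ becomes
\begin{equation}\label{refl}
\|u\|^2\,z^\top\Lambda z\le(u^\top Au)\,z^\top Cz.
\end{equation}
Fix $0\ne w\in\IR^r$. The requirement $X^\top v\in\IR w$ imposes $r-1$ linear
conditions on $v$. Hence some unit vector $v$ in the column space of $V_g$
satisfies $X^\top v=tw$ with $t\in\IR$. In (\ref{refl}) take
$u=v+\varepsilon Xw$, so that $z=(t+\varepsilon)w$. For small $\varepsilon>0$,
both $u$ and $t+\varepsilon$ are nonzero. Cancel $(t+\varepsilon)^2$ and let
$\varepsilon\to0$ to get
$w^\top\Lambda w\le(v^\top Av)\,w^\top Cw\le d_r\,w^\top Cw$.
\end{proof}

\subsection{Regularized problems}

The regularization in \cite{CCH} raises the first $r$ eigenvalues to $d_r$:
\begin{equation}\label{reg}
D:=\sum_{i=1}^r(d_r-d_i)v_iv_i^\top\succeq0,\qquad \kA:=A+D\succeq d_rI_n.
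\end{equation}
The matrices $A$ and $\kA$ share $d_r$ and $V_g$. Thus (\ref{expand}),
Definition~\ref{def:q} and Prop.~\ref{prop:nec} apply equally to a quadratic
with system matrix $\kA$.

\section{Algorithms}\label{sec:3}

\subsection{Regularized surrogate models and convergence}

At a point $X_k\in St(n,r)$, put $B_k=B+DX_kC$. The surrogate of \cite{CCH} is
\begin{equation}\label{model}
\begin{split}
\mbf_k(X)&:=\frac12\langle X,\kA XC\rangle-\langle X,B_k\rangle
+\frac12\langle X_k,DX_kC\rangle\\
&\phantom{:}=\mbf(X)+\frac12\|D^{1/2}(X-X_k)C^{1/2}\|^2 .
\end{split}
\end{equation}
It has the same value and gradient as $\mbf$ at $X_k$. One step of SSM treats
the subproblem
\begin{equation}\label{step}
\min\{\mbf_k(X):X\in St(n,r)\cap\cS_k\},\qquad
\cS_k\supset\spn\{X_k,\ AX_kC-B\}.
\end{equation}
The subspace $\cS_k$ is otherwise arbitrary. Algorithm~1 of \cite{CCH} adds
$V_g$ and a Newton direction to the two matrices displayed.

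The following is \cite[Theorem~5]{CCH}, without the hypothesis that
$V_g^\top BC^{-1}$ is nonsingular.

\begin{theorem}\label{thm:main}
Let $X_1\in St(n,r)$. Suppose that, for every $k\ge1$, the iterate $X_{k+1}$ is
a qualified critical point of (\ref{step}), with multiplier
\begin{equation}\label{mult}
\Lambda_{k+1}=X_{k+1}^\top(\kA X_{k+1}C-B_k).
\end{equation}
\begin{itemize}
\item The gradients $g_k=\gd\mbf(X_k)$ tend to $0$.
\item If $(X_*,\Lambda_*)$ is a limit point of $\{(X_k,\Lambda_k)\}$, then
$X_*$ is a qualified critical point of (\ref{main_P}) with multiplier
$\Lambda_*$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\cL_k(X)=\mbf_k(X)-\frac12\langle\Lambda_{k+1},X^\top X-I_r\rangle$. Its
second derivative in a direction $Z$ is
\begin{equation}\label{form}
\langle Z,(\kA-d_rI_n)ZC\rangle+\langle Z,Z(d_rC-\Lambda_{k+1})\rangle .
\end{equation}
Both terms are nonnegative. The multipliers (\ref{mult}) are bounded because
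$St(n,r)$ is compact, so (\ref{form}) is at most $M\|Z\|^2$ for some $M>0$
independent of $k$.

Since $\cL_k$ is convex, (\ref{first}) says that $X_{k+1}$ minimizes $\cL_k$
over the whole linear space $\cS_k$. This space contains $X_k$ and
$R_k:=\nabla\cL_k(X_k)=\nabla\mbf(X_k)-X_k\Lambda_{k+1}$. Therefore, with
$\Delta_k=X_{k+1}-X_k$, (\ref{model}) and (\ref{expand}) give
\begin{equation}\label{key}
\mbf(X_{k+1})+\frac12\|D^{1/2}\Delta_kC^{1/2}\|^2
=\cL_k(X_{k+1})
\le\cL_k\Big(X_k-\frac{R_k}{M}\Big)
\le\mbf(X_k)-\frac{\|R_k\|^2}{2M}.
\end{equation}
As $\mbf$ is bounded on $St(n,r)$, summing over $k$ shows that $R_k\to0$ and
$D\Delta_kC\to0$. In particular, $g_k=\Pj_{X_k}R_k\to0$.

Finally, (\ref{mult}) can be written as
$\Lambda_k=X_k^\top(\nabla\mbf(X_k)+D\Delta_{k-1}C)$, so
$\Lambda_*=X_*^\top\nabla\mbf(X_*)$. As a limit of qualified multipliers,
$\Lambda_*$ is symmetric and $\Lambda_*\preceq d_rC$. Hence
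$AX_*C-B-X_*\Lambda_*=\gd\mbf(X_*)=0$.
\end{proof}

\begin{rem}[Inexact steps]
Remark~3.5 of \cite{CCH} accepts any $X_{k+1}\in St(n,r)\cap\cS_k$ with
$\mbf_k(X_{k+1})\le\mbf(X_k)-c\|g_k\|^2$ and
$(\Lambda_{k+1})_{sym}\preceq d_rC$, where $c>0$ is fixed and $\Lambda_{k+1}$
is given by (\ref{mult}). By (\ref{model}), summing the first condition again
gives $g_k\to0$ and $D\Delta_kC\to0$. Then
$\Lambda_*=X_*^\top\nabla\mbf(X_*)$, and this matrix is symmetric because
$\gd\mbf(X_*)=0$. Both conclusions therefore persist, again for every $B$.
\end{rem}

The proof uses no positive lower bound on (\ref{form}). In \cite{CCH}, such a
bound is drawn from the safeguard estimate \cite[Theorem~4]{CCH}. That estimate
asserts $\Lambda\preceq(d_r-\sigma)C$ at a qualified point, where $\sigma$ is
the least singular value of $V_g^\top BC^{-1}$. An instance of
\cite[Example~2.9]{CCH} shows that it does not hold in general.

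\begin{ex}\label{ex:safe}
Let $A=\diag(0,1,2)$, $C=I_2$, $B=[e_1,e_2]$ and $X=[-e_1,e_2]$, where the
$e_i$ are the coordinate vectors of $\IR^3$. Then $d_r=\sigma=1$, and
$AXC-B=X\Lambda$ with $\Lambda=\diag(1,0)$. Thus $X$ is qualified, but
$\Lambda\not\preceq(d_r-\sigma)C=0$. The constant sequence $X_k=X$ meets the
hypotheses of Theorem~\ref{thm:main}, and (\ref{form}) vanishes at
$Z=[e_1,0]\in\cS_k$.
\end{ex}

\subsection{Subspace selection}\label{sec:sel}

Theorem~\ref{thm:main}, like the original, takes qualified iterates as given.
The ground eigenvectors guarantee that they exist.

\begin{cor}\label{cor:exist}
If $V_g\in\cS_k$, then the qualified critical points of (\ref{step}) are
exactly its global minimizers. Consequently, SSM with such subspaces and exact
minimization is well defined from every $X_1\in St(n,r)$, and both conclusions
of Theorem~\ref{thm:main} hold.
\end{cor}

\begin{proof}
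The feasible set is compact and contains $X_k$, so a global minimizer exists.
Every global minimizer is qualified, by Prop.~\ref{prop:nec} applied to
$\mbf_k$. Conversely, a qualified point minimizes its convex Lagrangian over
$\cS_k$, and hence minimizes $\mbf_k$ over $St(n,r)\cap\cS_k$.
\end{proof}

When $V_g\in\cS_k$, the $r$ smallest eigenvalues of the compression of $\kA$ to
the subspace all equal $d_r$. It is then immaterial whether ``qualified''
refers to the full matrix or to the reduced one. When $V_g\notin\cS_k$, a
global minimizer of (\ref{step}) need not be qualified in the sense of
Definition~\ref{def:q}. If such minimizers are used anyway, the first
conclusion survives (Prop.~\ref{prop:aux}), but the second can fail.

\begin{ex}
Let $r=1$, $A=\diag(0,2)$, $C=1$, $B=\frac15[3,4]^\top$ and
$X_1=\frac15[-3,4]^\top$. Since $AX_1-B=X_1$, the smallest subspace allowed in
(\ref{step}) meets the sphere only at $\pm X_1$. Since
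$\langle B,X_1\rangle>0$, exact minimization stays at $X_1$ forever. The
multiplier is $1>d_1=0$, although $V_g^\top B\ne0$.
\end{ex}

\subsection{Complexity of SSM and outlook}

The constant in (\ref{key}) can be made explicit. We have
$\|D\|_2=d_r-d_1$, $\|\kA-d_rI_n\|_2=d_n-d_r$ and
\[
d_rC-\Lambda_{k+1}=X_{k+1}^\top\big(B+DX_kC-(\kA-d_rI_n)X_{k+1}C\big).
\]
By (\ref{form}), any positive $M\ge\|B\|_2+2(d_n-d_1)\|C\|_2$ is admissible.
Summing (\ref{key}) gives
\begin{equation}
\min_{k\le K}\|g_k\|^2\le\min_{k\le K}\|R_k\|^2
\le\frac{2M}{K}\Big(\mbf(X_1)-\min_{St(n,r)}\mbf\Big).
\end{equation}
This is the order known for Riemannian gradient descent \cite{BAC}, but the
residual $R_k$ also controls the multiplier condition. By its definition, $X_k$
is an exact qualified critical point of (\ref{main_P}) with $B$ replaced by
$B+R_k$.

If $d_1=d_r$, the Lagrangian of $\mbf$ with multiplier $\Lambda_*$ is convex,
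so every limit point is a global minimizer. This includes the sphere case of
\cite{HP}. As in \cite{CCH}, the general theorem concerns limit points. It
asserts neither global optimality nor convergence of the whole sequence.

\appendix
\section{An auxiliary proposition}

The retraction argument of \cite{CCH} gives $g_k\to0$ also for global
minimizers of (\ref{step}) that are not qualified. The comparison in
(\ref{key}) covers this variant as well. We apply it to a polar step of the
kind used in the generalized power iteration \cite{NZL}.

\begin{prop}\label{prop:aux}
If every $X_{k+1}$ is a global minimizer of (\ref{step}), then $g_k\to0$.
\end{prop}

\begin{proof}
Define $\widehat\mbf_k\ge\mbf_k$ by the second line of (\ref{model}), with
$d_nI_n-A\succeq D$ in place of $D$. The column space underlying $\cS_k$ has
dimension at least $r$, so there is a polar decomposition
\[
d_nX_kC-\nabla\mbf(X_k)=YH,\qquad Y\in St(n,r)\cap\cS_k,\quad H\succeq0.
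\]
By compactness, $\|H\|_2\le M$ for some $M>0$ independent of $k$. With
$\widehat\Lambda=d_nC-H$, we have
$\nabla\widehat\mbf_k(Y)=\nabla\mbf(X_k)+d_n(Y-X_k)C=Y\widehat\Lambda$. The
Lagrangian of $\widehat\mbf_k$ with multiplier $\widehat\Lambda$ is thus
stationary at $Y$, and its second derivative is
$\langle Z,ZH\rangle\in[0,M\|Z\|^2]$. Its gradient at $X_k$ is
$\widehat R=\nabla\mbf(X_k)-X_k\widehat\Lambda$, and
$g_k=\Pj_{X_k}\widehat R$. Comparing $Y$ with $X_k-\widehat R/M$ gives
\[
\mbf(X_{k+1})\le\mbf_k(X_{k+1})\le\mbf_k(Y)\le\widehat\mbf_k(Y)
\le\mbf(X_k)-\frac{\|\widehat R\|^2}{2M}
\le\mbf(X_k)-\frac{\|g_k\|^2}{2M}.
\]
Summing over $k$ yields $g_k\to0$.
\end{proof}

\end{document}
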